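\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\EO}{\mathsf{E}_{\Omega}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ys}{Y^{\star}}
\newcommand{\sd}{\sigma_d^{\star}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks
\begin{document}
\title{Euclidean Distance Matrix Completion via the S-Stress:\\ A Sharp Attractive Basin and Vanilla Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the s-stress of $n$ points in their true dimension $d$ when each distance is observed with probability $p$. For configurations with coherence $\mu$, Li and Sun found an attractive basin at $p\gtrsim(\mu d)^3\log n/n$. Their basin requires every single node to be accurate, and they conjectured that spectral initialization followed by vanilla gradient descent recovers the points. We obtain a larger basin at $p\gtrsim\mu d(d^2+\log n)/n$. It constrains only the nodes whose leverage is about $8$ or more, and lets them move by up to $4$ times the smallest standard deviation of the cloud. Both constants are optimal. We also determine the exact curve, in terms of coherence and eigenvalue ratio, beyond which spurious local minima can appear next to the ground truth. Finally, we prove that gradient descent on the unmodified s-stress, started from one-step multidimensional scaling, converges linearly from $\mathcal{O}(n\log n)$ distances for any fixed dimension, coherence and condition number. No projection, regularization or sample splitting is used.
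\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{his} paper is concerned with Euclidean Distance Matrix Completion (EDMC), the task of recovering points from some of their pairwise distances. It is the core of range-based sensor network localization. A common approach is to run a first-order method on a quartic least-squares cost, the s-stress \cite{Takane}. We ask how large the well-behaved region of this cost is around the ground truth, and whether Vanilla Gradient Descent (VGD) succeeds without any safeguard.

\subsection{Mathematical Setup}
Let $\Ys=[x_1,\dots,x_n]^T\in\R^{n\times d}$ have rank $d$ and be centered, i.e., $\one^T\Ys=0$. Its distance matrix is $D^\star_{ij}=|x_i-x_j|^2$. Let $\sigma_1^\star\ge\dots\ge\sd>0$ be the nonzero eigenvalues of $\Ys Y^{\star T}$. Put $\kappa=\sigma_1^\star/\sd$ and, for $d\ge2$, $\gamma=\sigma_{d-1}^\star/\sd$. With $\Sigma=Y^{\star T}\Ys/n$, the \emph{leverage} of node $i$ is
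\[
\nu_i=x_i^T\Sigma^{-1}x_i .
\]
The leverages average to $d$. The standard incoherence condition, assumed throughout, reads $\max_i\nu_i\le\mu d$.

The samples are described by weights $\delta_{ij}=\delta_{ji}\in[0,1]$ with mean $p$, independent for $i<j$. This covers the Bernoulli rule on unordered pairs. It also covers the rule on ordered pairs used in \cite{LiSun}, by averaging the indicators of $(i,j)$ and $(j,i)$. We set $\delta_{ii}=p$. For $Y=[y_1,\dots,y_n]^T\in\R^{n\times d}$ the s-stress is
\begin{equation}\label{eq:f}
f(Y)=\frac12\sum_{i,j}\delta_{ij}\omega_{ij}^2,\qquad \omega_{ij}=|y_i-y_j|^2-D^\star_{ij}.
\end{equation}
Since $f$ is invariant under rigid motions, we take $Y$ centered. Let $\dist(A,B)=\min_{\psi\in O(d)}\|A-B\psi\|_F$, and let $\Delta=Y-\Ys\psi^\star$, where $\psi^\star$ attains $\dist(Y,\Ys)$.

The main theorem of Li and Sun \cite[Thm.~III.2]{LiSun} assumes $p\gtrsim(\mu d)^3\log n/n$. With high probability, it gives
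\[
\ip{\nabla f(Y)}{\Delta}\gtrsim p\sd\|\Delta\|_F^2,\qquad \|\nabla f(Y)\|_F\lesssim p\mu d\sigma_1^\star\|\Delta\|_F
\]
on the following region, whose constants we take from their proof:
\begin{equation}\label{eq:old}
\|\Delta\|_F^2\le\frac{\sd}{120},\qquad\|\Delta\|_{2,\infty}^2\le\frac{\sd}{80n}.
\end{equation}
They point out that the row constraint is too tight to yield an algorithm, and ask whether the estimate behind it can be improved \cite[App.~B-D]{LiSun}. They also conjecture that spectral initialization followed by VGD succeeds. We address both questions.

\subsection{Related Work}
Recovery guarantees under random sampling have been proved for formulations other than \eqref{eq:f}. Tasissa and Lai \cite{TL} treated trace minimization. Ghosh, Tasissa and K\"ummerle \cite{GTK} proved local convergence of a reweighted least-squares method from a number of samples linear in $n\log n$, the dimension and their coherence parameter. Smith, Cai and Tasissa \cite{SCT1,SCT2} analyzed Riemannian iterations on Gram matrices, built on a dual basis. Li and Sun \cite{APGD} proved recovery from $\mathcal{O}(\mu^2d^3\kappa^2n\log n)$ samples for a method that replaces the gradient by a preconditioned pseudo-gradient and projects at each step. That paper describes the practical success of the s-stress itself as unexplained.

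Work on the landscape of \eqref{eq:f} has mostly assumed complete data. Song et al.\ \cite{Song} and Criscitiello et al.\ \cite{CMRB} showed that spurious local minima exist in dimension $d$. They disappear in a larger search dimension \cite{CMRB,Cri}, and Yan and Zhao \cite{YZ} recently proved that $d+1$ suffices. These results do not describe the basin in dimension $d$ under sparse sampling. For that question we know of no published improvement on \eqref{eq:old}.

Our proofs borrow several ideas. Testing the gradient against $\Delta$ is standard in matrix completion \cite{SunLuo,ZL}. So is bounding sampled bilinear forms by a spectral norm \cite{KMO,BJ}, which \cite{APGD} adapted to EDMC. Our split into light and heavy nodes is in the spirit of \cite{FO}. Single-node blocks of the Hessian are also used in \cite{YZ}, and mirrored nodes produce the spurious minima in \cite{CMRB}. The analysis of VGD follows the leave-one-out method of Ma et al.\ \cite{MWCC} and, for the initial point, of Abbe et al.\ \cite{AFWZ}. Trying this method on the s-stress was suggested in \cite{LiSun}.

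\subsection{Major Contributions}
\begin{itemize}
\item (Main) We enlarge the basin \eqref{eq:old} and lower the sampling rate to $\mu d(d^2+\log n)/n$, with no dependence on $\kappa$. When $\mu d<8$ the row constraint disappears. This is the case for uniform deployments in every planar convex region other than a triangle.
\item We give an explicit function $\nu^\star$ with the following property. If $\mu d<\nu^\star(\gamma)$, a Frobenius ball of radius proportional to $\sqrt{\sd}$ contains no spurious local minimum. If $\mu d>\nu^\star(\gamma)$, there can be one at distance $\mathcal{O}(\sqrt{\sd/n})$. In particular, the order of the row radius in \eqref{eq:old} cannot be improved in general.
\item We prove that spectrally initialized VGD with a constant step converges linearly, for all $\mu$, $d$ and $\kappa$, at a rate independent of $n$.
\end{itemize}

\emph{Organization:} Section \ref{sec:back} recalls the spectral initializers and the one-node problem. Section \ref{sec:main} states the results and Section \ref{sec:concl} discusses their limits. The proofs are in the appendices.

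\emph{Notation:} $|\cdot|$ is the Euclidean norm. $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{2,\infty}$ are the spectral norm, the Frobenius norm and the largest row norm. The vectors $\e_i$ form the canonical basis, $J=I-\one\one^T/n$, and $\odot$ is the entrywise product. For vectors $v_1,\dots,v_n$ we write $v_{ij}=v_i-v_j$. Unless stated otherwise, $C$ and $c$ are positive absolute constants whose values can change.

\section{Background}\label{sec:back}
\subsection{Spectral Initialization}
One-step multidimensional scaling (OS-MDS) \cite{SCT1,APGD} forms
\[
\hat G=-\tfrac12J\big(p^{-1}\delta\odot D^\star\big)J
\]
and returns $Y_0=U\Lambda_+^{1/2}$, where $(U,\Lambda)$ holds the $d$ top eigenpairs of $\hat G$. SVD-MDS \cite{Drineas,ZLL} differs only in first replacing $p^{-1}\delta\odot D^\star$ by its best approximation of rank $d+2$. Both outputs are centered, and gradient steps preserve centering.

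\subsection{The One-Node Problem}\label{sec:one}
Move one node from $x$ to $y=x+h$ and compare its distances to all true positions. The mean squared residual is
\begin{equation}\label{eq:phi}
\varphi_x(h)=\big(|y|^2-|x|^2\big)^2+4h^T\Sigma h .
\end{equation}
This is a squared-range least-squares problem \cite{BSL}. As in the trust-region subproblem \cite{Martinez}, its nonglobal minima are governed by the two smallest eigenvalues of $\Sigma$.

Take $\Sigma=\mathrm{diag}(\gamma,\dots,\gamma,1)$ and $2<t<\min\{\gamma,3\}$, and set
\begin{equation}\label{eq:flip}
\nu=\frac{2(t-1)^2}{t-2},\qquad x=\sqrt\nu\,\e_d,\qquad y=-\frac{x}{t-1}.
\end{equation}
Then $|y|^2-|x|^2=-2t$, so the gradient $-8ty+8\Sigma h$ vanishes. The Hessian $8(\Sigma-tI+yy^T)$ has eigenvalues $8(\gamma-t)$ and $8t(3-t)/(t-2)$, which are positive. Hence $y$ is a nondegenerate spurious minimum. The leverages $\nu$ obtained in this way are exactly those above
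\begin{equation}\label{eq:curve}
\nu^\star(\gamma)=\begin{cases}\infty,&\gamma\le2,\\ 2(\gamma-1)^2/(\gamma-2),&2<\gamma<3,\\ 8,&\gamma\ge3.\end{cases}
\end{equation}
We will see that neither sparse sampling nor the joint motion of all nodes lowers this threshold.

\section{EDMC: The S-Stress in the True Dimension}\label{sec:main}
We first state the main theorem, then show that it is sharp, and last turn to gradient descent.

\subsection{The Attractive Basin Under Bernoulli Sampling}
For $\epsilon\in(0,1)$ define
\[
\mathcal{B}_\epsilon=\Big\{\Delta:\ \|\Delta\|_F^2\le\frac{\epsilon\sd}{4},\quad |\Delta^T\e_i|^2\le\frac{16(1-\epsilon)\sd}{n}\ \text{ whenever }\nu_i>8(1-\epsilon)\Big\}.
\]

\begin{theorem}\label{thm:basin}
Let $\epsilon\in(0,1)$ and
\begin{equation}\label{eq:p}
p\ge C\epsilon^{-4}\,\frac{\mu d\,(d^2+\log n)}{n}.
\end{equation}
With probability at least $1-n^{-10}$, the following hold for all centered $Y\in\R^{n\times d}$ simultaneously.
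\begin{itemize}
\item[(1)] If $\Delta\in\mathcal{B}_\epsilon$, then
\[
\ip{\nabla f(Y)}{\Delta}\ge\epsilon\max\big\{p\sd\|\Delta\|_F^2,\ f(Y)/14\big\}.
\]
\item[(2)] $\|\nabla f(Y)\|_F^2\le256np\|Y\|_{2,\infty}^2f(Y)$, and
\[
\|\nabla f(Y)\|_F\le128np\max\{\|Y\|_{2,\infty}^2,\|\Ys\|_{2,\infty}^2\}\,\|\Delta\|_F .
\]
\item[(3)] Suppose $d\ge2$ and $\mu d\le(1-\epsilon)\,\nu^\star\big(\gamma/(1-\epsilon)\big)$. If $\|\Delta\|_F\le\frac\epsilon4\sqrt{\sd}$, $\nabla f(Y)=0$ and $\nabla^2f(Y)\succeq0$, then $\Delta=0$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendices \ref{app:rsc}, \ref{app:smooth} and \ref{app:second} for the three parts.
\end{proof}

The region $\mathcal{B}_{1/2}$ contains \eqref{eq:old}, and on \eqref{eq:old} the second bound in (2) is at most $Cp\mu d\sigma_1^\star\|\Delta\|_F$. So Theorem \ref{thm:basin} contains the theorem of \cite{LiSun}, up to the absolute constants in its inequalities.\footnote{Part (2) uses only a bound on the degrees, so it already holds for $p\ge C\log n/n$. It is remarked in \cite[App.~B-D]{LiSun} that the factor $(\mu d)^3$ can be reduced by a lemma of \cite{TL}. The proof there also assumes $p\gtrsim(\mu d)^2\log n/n$.}

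If $\mu d\le8(1-\epsilon)$, then $\mathcal{B}_\epsilon$ is a plain Frobenius ball. A single node may then be off by order $\sqrt n$ times the amount allowed in \eqref{eq:old}. Part (3) has no row constraint at all, and it applies to every $\mu$ when $\gamma\le2(1-\epsilon)$.

The threshold $8$ has a geometric meaning. For the uniform distribution on a planar convex body, every point of the body has leverage at most $8$, with equality only at a vertex of a triangle.\footnote{The bound is the planar case of \cite[Thm.~4.1]{KLS}. To see the equality case, put the origin at the point, let $r(u)$ be the radial function, and draw the direction $u$ with density proportional to $r(u)^2$. For a linear form $\ell\ne0$ set $Z=r(u)\ell(u)$. The first two moments of $\ell$ on the body are $\frac23\mathbb{E}Z$ and $\frac12\mathbb{E}Z^2$. So its squared mean is at most $8$ times its variance. Equality forces $Z$ to be constant, and then the body is a triangle. The leverage is the maximum of this ratio over $\ell$.} Fix any other planar convex body and drop the nodes in it independently and uniformly. By compactness and the law of large numbers, there is $\epsilon>0$ such that $\max_i\nu_i\le8(1-\epsilon)$ with probability tending to one. For the square used in the experiments of \cite{LiSun}, $\max_i\nu_i$ tends to $6$.

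\subsection{Sharpness of the Basin}
\begin{proposition}\label{prop:sharp}
Fix $d\ge2$, $\gamma\ge1$ and $\nu>8$. There are $C_0$ and $n_0$, depending only on the fixed parameters, with the following property. Let $n\ge n_0$ and $p\ge C_0\log n/n$. Let $\Ys$ satisfy $\Sigma=\mathrm{diag}(\gamma,\dots,\gamma,1)$, $x_1=\sqrt\nu\,\e_d$ and $\max_i\nu_i=\nu$. Then with probability at least $1-n^{-10}$:
\begin{itemize}
\item[(1)] If $\nu>\nu^\star(\gamma)$, then $f$ has a local minimizer with $f(Y)>0$ and $\|\Delta\|_F^2\le4\nu\sd/n$.
\item[(2)] If $\nu=9$ and $z\in(4,5)$ is a further fixed parameter, then some $Y$ has $\|\Delta\|_F^2\le z^2\sd/n$ and $\ip{\nabla f(Y)}{\Delta}<0$.
\end{itemize}
\end{proposition}
\begin{proof}
See Appendix \ref{app:sharp}.
\end{proof}

Such configurations exist for $d\le\nu$ and arbitrarily large $n$. Put two nodes at $\pm\sqrt\nu\,\e_d$ and spread the others evenly over the vertices of a suitable centered box, where they have leverage at most $d$. Part (1) shows that the curve $\nu^\star$ and the constant $8$ in $\mathcal{B}_\epsilon$ are optimal. Part (2) shows the same for the constant $16$.

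The term $\mu d\log n/n$ in \eqref{eq:p} is also necessary, by a coupon collector argument as in \cite{CT}. Let $d=2$. Split $m\le n/2$ nodes evenly between $\pm\e_2$ and the others evenly between $\pm\e_1$, so that $\mu d=n/m$. Suppose $p\le\min\{\frac12,\frac{\mu d\log n}{8n}\}$. Under either Bernoulli rule, each node of the second group has no neighbor in the first with probability at least $(1-p)^{2m}\ge n^{-1/2}$, independently. So such a node exists with high probability. Moving it by $t\e_2$ gives $\|\Delta\|_F\asymp t$ but $\nabla f=\mathcal{O}(t^2)$. Thus Theorem \ref{thm:basin}-(1) fails in every neighborhood of $\Ys$.

\subsection{Convergence of Vanilla Gradient Descent}
When $\mu d<8$, Theorem \ref{thm:basin} gives convergence from every point of the Frobenius ball, even one chosen adversarially after seeing the samples.

\begin{corollary}\label{cor}
Suppose $\mu d\le8(1-\epsilon)$ and the conclusions of Theorem \ref{thm:basin} hold. Let $Y_0$ be centered with $\|\Delta_0\|_F^2\le\epsilon\sd/4$. Let $Y_{k+1}=Y_k-\eta_k\nabla f(Y_k)$ with $0<\eta_k\le\epsilon/(3600np\|Y_k\|_{2,\infty}^2)$. Then
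\[
\|\Delta_{k+1}\|_F^2\le(1-\epsilon\eta_kp\sd)\|\Delta_k\|_F^2\qquad\text{for all }k\ge0 .
\]
If \eqref{eq:p} holds and $p\ge C\kappa^2/(\epsilon n)$, then SVD-MDS and OS-MDS both return such a $Y_0$ with probability at least $1-n^{-10}$.
\end{corollary}
\begin{proof}
If $\Delta_k\in\mathcal{B}_\epsilon$, then $\eta_k\|\nabla f(Y_k)\|_F^2\le\epsilon f(Y_k)/14\le\ip{\nabla f(Y_k)}{\Delta_k}$. Hence
\[
\|\Delta_{k+1}\|_F^2\le\|\Delta_k-\eta_k\nabla f(Y_k)\|_F^2\le\|\Delta_k\|_F^2-\eta_k\ip{\nabla f(Y_k)}{\Delta_k},
\]
and the first claim follows by induction. The second follows from \eqref{eq:init} in Appendix \ref{app:init}.
\end{proof}

The iterates in Corollary \ref{cor} are bounded, so a constant step is admissible. Its size may depend on $n$, because the ball contains points with very long rows.

For $\mu d>8$, Proposition \ref{prop:sharp} rules out any general guarantee based on a Frobenius ball of this size. The next theorem shows that the trajectory from the spectral point nevertheless avoids the nearby spurious minima.

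\begin{theorem}\label{thm:gd}
There are absolute constants $C,c>0$ such that the following holds. Let $\rho=\mu d\kappa$ and
\[
p\ge C\,\frac{\rho^3\log n+\rho^7}{n},\qquad \eta=\frac{c}{p\mu d\sigma_1^\star}.
\]
Let $Y_0$ be the output of OS-MDS, and let $Y_{k+1}=Y_k-\eta\nabla f(Y_k)$ use the same samples. With probability at least $1-n^{-8}$,
\[
\dist(Y_k,\Ys)^2\le\Big(1-\frac{4c}{\rho}\Big)^k\sd\qquad\text{for all }k\ge0 .
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:gd}.
\end{proof}

For bounded $\rho$, VGD thus reaches relative accuracy $\varepsilon$ in $\mathcal{O}(\log(1/\varepsilon))$ steps from $\mathcal{O}(n\log n)$ distances. This order is needed merely to connect the sample graph. The conjecture of \cite{LiSun} allowed a regularization term, and none is required. The polynomial in $\mu$ and $\kappa$ is larger than that of the modified iteration in \cite{APGD}, and we have not tried to minimize it.

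\section{Conclusion and Discussion}\label{sec:concl}
Near the ground truth, the sampled s-stress behaves like a sum of one-node problems. This identifies which rows must be constrained, by how much, and when nearby spurious minima can occur. VGD started from OS-MDS never meets these minima. Several questions remain open.
\begin{itemize}
\item \textbf{Other initial points}: The initializer named in \cite{LiSun} is SVD-MDS. We cover it only for $\mu d<8$, since Theorem \ref{thm:gd} omits its intermediate truncation. Random initialization is not covered.
\item \textbf{Sample complexity of VGD}: We do not know whether Theorem \ref{thm:gd} holds at the rate \eqref{eq:p}.
\item \textbf{Measurement model}: All results assume exact distances and Bernoulli sampling. Noise and the unit ball rule need further work.
\end{itemize}

\appendices
\section{Proof of Theorem \ref{thm:basin}}\label{app:basin}
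All claims are invariant under scaling. In the appendices we therefore assume $\sd=n$, so that $\Sigma\succeq I$, and write $X=\Ys$. The symbol $\E$ denotes the \emph{average} over the $n$ nodes or over the $n^2$ ordered pairs. For a kernel $\phi=(\phi_{ij})$ put
\[
\EO\phi=\frac1{pn^2}\sum_{i,j}\delta_{ij}\phi_{ij}.
\]
Let $\xi_i=(1,\Sigma^{-1/2}x_i)\in\R^{d+1}$ and $m_i=|\xi_i|^2=1+\nu_i$. Then $\E\xi\xi^T=I$, $\E m=d+1$ and $m_i\le2\mu d$. We say that $\phi$ has \emph{size} $N$ if it can be written as
\[
\phi_{ij}=\ip{\alpha_i}{\xi_j}+\ip{\xi_i}{\beta_j}+\ip{u_i}{v_j},\qquad
\max\Big\{\E|\alpha|^2,\ \E|\beta|^2,\ \E\frac{|u|^4}{m},\ \E\frac{|v|^4}{m}\Big\}\le N^2 .
\]
The next lemma contains all the randomness of the proof.

\begin{lemma}\label{lem:transfer}
Let $\tau\in(0,1)$ and $p\ge C\tau^{-4}\mu d(d^2+\log n)/n$. With probability at least $1-n^{-10}$, we have $\max_i\sum_j\delta_{ij}\le2np$, and
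\[
|\EO\phi\phi'-\E\phi\phi'|\le\tau NN'
\]
for all kernels $\phi,\phi'$ of sizes $N,N'$. The proof is in Appendix \ref{app:transfer}.
\end{lemma}

We work on this event with $\tau=\epsilon/144$. Rotate $Y$ so that $\psi^\star=I$, and put $h_i=y_i-x_i$. The matrix $S=\E hx^T$ is symmetric by Lemma \ref{lem:proc}. Define $H=\E hh^T$ and
\[
a_i=\ip{x_i}{h_i},\quad b_i=|h_i|^2,\quad q_i=2a_i+b_i,\quad s_i=h_i^T\Sigma h_i,\quad N^2=\E(q^2+4s).
\]
Note that $a_i^2\le\nu_is_i$, $b_i\le s_i$, and $q_i^2+4s_i=\varphi_{x_i}(h_i)$. With $\alpha_i=(q_i,-2\Sigma^{1/2}h_i)$ we have $\E|\alpha|^2=N^2$ and
\begin{equation}\label{eq:omega}
\omega_{ij}=\ip{\alpha_i}{\xi_j}+\ip{\xi_i}{\alpha_j}-2\ip{h_i}{h_j}.
\end{equation}
Since $\omega_{ii}=0$, we get $|h_i|^2=\ip{\alpha_i}{\xi_i}$, and therefore
\begin{equation}\label{eq:self}
\E\frac{|h|^4}{m}\le N^2 .
\end{equation}
So $\omega$ has size $2N$, however long the rows of $\Delta$ are. This inequality replaces the row constraint in the concentration step.

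For $\lambda\in[0,\frac12]$ put $g_i=a_i+(1-\lambda)b_i$ and
\[
\chi_{ij}=\ip{y_{ij}}{h_{ij}}-\lambda(b_i+b_j)=g_i+g_j-\ip{x_i}{h_j}-\ip{h_i}{x_j}-2\ip{h_i}{h_j}.
\]
This has the form \eqref{eq:omega} with $(g_i,-\Sigma^{1/2}h_i)$ in place of $\alpha_i$. Hence
\begin{equation}\label{eq:chisize}
\chi\text{ has size }3N\quad\text{if }g_i^2\le2q_i^2+16s_i\text{ for all }i.
\end{equation}

We next compute averages over all pairs. If the kernels $K,K'$ have zero row and column sums, then for any scalars $q_i,g_i$,
\begin{equation}\label{eq:anova}
\E(q_i+q_j-2K_{ij})(g_i+g_j-2K'_{ij})=2\E qg+2\,\E q\,\E g+4\E KK'.
\end{equation}
Let $L_{ij}=\ip{x_i}{h_j}+\ip{h_i}{x_j}$ and $M_{ij}=\ip{h_i}{h_j}$. Then $\E L^2=2\E s+2\|S\|_F^2$, $\E LM=2\tr(SH)$ and $\E M^2=\|H\|_F^2$. The kernel $\omega$ has $K=L+M$, and $\chi$ has $K'=\frac12L+M$. Thus
\begin{align}
\E\omega^2&=2N^2+2(\E q)^2+8\|S+H\|_F^2-4\|H\|_F^2,\label{eq:ww}\\
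\E\omega\chi&=2\E(qg+2s)+2\,\E q\,\E g+4\|S+\tfrac32H\|_F^2-5\|H\|_F^2.\label{eq:wchi}
\end{align}
Here $2\,\E q\,\E g=(\E q)^2+(1-2\lambda)\E q\,\E b\ge-\frac14(\E b)^2$, and $\|H\|_F\le\E b$. In parts (1) and (3) we have $\E b\le\epsilon/4$. Since also $\E b\le N^2/4$, we get $(\E b)^2\le\epsilon N^2/16$. In both parts, therefore,
\begin{equation}\label{eq:master}
\E\omega\chi\ge2\E(qg+2s)-\tfrac{21}4(\E b)^2\ge2\E(qg+2s)-\tfrac\epsilon3N^2 .
\end{equation}

\subsection{Restricted Strong Convexity}\label{app:rsc}
Take $\lambda=0$, so that $\ip{\nabla f(Y)}{\Delta}=2pn^2\EO\omega\chi$ and $g=q-a=(q+b)/2$. Consider one node and drop its index.

If its leverage is at most $8(1-\epsilon)$, then $a^2\le8(1-\epsilon)s$. Hence $|qa|\le\sqrt{1-\epsilon}\,(q^2+2s)$, and
\[
qg+2s=q^2+2s-qa\ge\tfrac\epsilon2(q^2+2s).
\]
Otherwise $b\le16(1-\epsilon)$, so $b^2\le16(1-\epsilon)s$. Hence $\frac12|q|b\le\sqrt{1-\epsilon}\,(\frac12q^2+2s)$, and
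\[
qg+2s=\tfrac12q^2+2s+\tfrac12qb\ge\tfrac\epsilon2(\tfrac12q^2+2s).
\]
In both cases $qg+2s\ge\frac\epsilon4(q^2+4s)$ and $g^2\le2q^2+16s$. By \eqref{eq:chisize}, \eqref{eq:master} and Lemma \ref{lem:transfer},
\[
\EO\omega\chi\ge\big(\tfrac\epsilon2-\tfrac\epsilon3-6\tau\big)N^2=\tfrac\epsilon8N^2 .
\]
So $\ip{\nabla f(Y)}{\Delta}\ge\frac\epsilon4pn^2N^2$. The first bound in (1) follows from $n^2N^2\ge4n^2\E b=4\sd\|\Delta\|_F^2$.

For the second bound, \eqref{eq:omega} gives $(\E\omega^2)^{1/2}\le2N+2\|H\|_F\le\frac52N$. Thus $\EO\omega^2\le7N^2$ and $f(Y)\le\frac72pn^2N^2$. \qed

\subsection{Restricted Smoothness}\label{app:smooth}
Row $i$ of $\nabla f(Y)$ is $4\sum_j\delta_{ij}\omega_{ij}y_{ij}$. By Cauchy--Schwarz and the degree bound, its squared norm is at most $128np\|Y\|_{2,\infty}^2\sum_j\delta_{ij}\omega_{ij}^2$. Summing over $i$ gives the first inequality.

Let $R_Y=\max\{\|Y\|_{2,\infty},\|X\|_{2,\infty}\}$. Then $|\omega_{ij}|=|\ip{x_{ij}+y_{ij}}{h_{ij}}|\le4R_Y|h_{ij}|$. Also $\sum_{i,j}\delta_{ij}|h_{ij}|^2\le8np\|\Delta\|_F^2$. So $f(Y)\le64npR_Y^2\|\Delta\|_F^2$, which gives the second inequality. \qed

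\subsection{Second-Order Critical Points}\label{app:second}
If $\gamma/(1-\epsilon)\ge3$, then $\mu d\le8(1-\epsilon)$ and part (1) applies. Otherwise set $t=\max\{2,\gamma/(1-\epsilon)\}\in[2,3)$ and $\lambda=(3-t)/2$. The hypothesis gives
\begin{equation}\label{eq:hyp}
\gamma\le(1-\epsilon)t,\qquad(t-2)a_i^2\le2(1-\epsilon)(t-1)^2s_i .
\end{equation}
By Weyl's inequality, the second smallest eigenvalue of $\E yy^T$ is at most $(\sqrt\gamma+\epsilon/4)^2\le(1-\frac\epsilon2)t$. In the plane spanned by the two lowest eigenvectors, choose for each $i$ a unit vector $z_i\perp y_i$. The curvature of $f$ in the direction $\e_iz_i^T$ is nonnegative, which reads
\[
\sum_j\delta_{ij}\big(\omega_{ij}+2\ip{z_i}{y_j}^2\big)\ge0 .
\]
Multiply by $b_i$ and sum over $i$. Stationarity gives $\EO\omega_{ij}\ip{y_{ij}}{h_{ij}}=0$. With $\phi_{ij}=|h_i|\ip{z_i}{y_j}$ we obtain
\begin{equation}\label{eq:sosp}
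\EO\omega\chi-4\lambda\EO\phi^2\le0 .
\end{equation}

We bound the same expression from below. First, $\E\phi^2\le(1-\frac\epsilon2)t\,\E s$. Next, $g=\frac{t-1}2q-(t-2)a$ and $2-2\lambda t=(t-1)(t-2)$. Put $Q=\frac{t-1}2q^2+(t-1)(t-2)s$. By \eqref{eq:hyp},
\[
(t-2)|qa|\le\sqrt{1-\epsilon}\,(t-1)|q|\sqrt{2(t-2)s}\le\sqrt{1-\epsilon}\,Q .
\]
So at every node
\[
qg+2s-2\lambda(1-\tfrac\epsilon2)ts=Q-(t-2)qa+\epsilon\lambda ts\ge\tfrac\epsilon2(Q+2\lambda ts)\ge\tfrac\epsilon4(q^2+4s).
\]
With \eqref{eq:master}, this gives $\E\omega\chi-4\lambda\E\phi^2\ge\frac\epsilon6N^2$.

It remains to check sizes. By \eqref{eq:hyp}, $(t-2)^2a^2\le8s$, so \eqref{eq:chisize} applies. Write $\phi_{ij}=\ip{|h_i|z_i}{x_j}+\ip{|h_i|z_i}{h_j}$. We have $(z_i^T\Sigma z_i)^{1/2}\le\sqrt3+\frac14<2$. Together with $4\E b\le N^2$ and \eqref{eq:self}, this shows that $\phi$ has size $N$. By Lemma \ref{lem:transfer}, the left side of \eqref{eq:sosp} is at least $(\frac\epsilon6-8\tau)N^2=\frac\epsilon9N^2$. Hence $N=0$ and $\Delta=0$. \qed

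\subsection{Proof of Lemma \ref{lem:transfer}}\label{app:transfer}
Let $\theta=(\tau/21)^2$ and $d_1=\sqrt{d+1}$. For fixed $i$, the matrices $\frac1n(\delta_{ij}/p-1)\xi_j\xi_j^T$ are independent and centered. Their norms and their variance parameter are at most $2\mu d/(np)$. By Lemma \ref{lem:bern} and a union bound, with probability at least $1-\frac12n^{-10}$,
\begin{equation}\label{eq:E1}
\Big\|\frac1{np}\sum_j\delta_{ij}\xi_j\xi_j^T-I\Big\|\le\theta\qquad\text{for all }i.
\end{equation}
The top left entry gives the degree bound.

Next let $Z_{ij}=\sqrt{m_im_j}\,(\delta_{ij}/p-1)$. Its entries are bounded by $2\mu d/p$, and the variances in each row sum to at most $2\mu d(d+1)n/p$. By Lemma \ref{lem:bvh}, with probability at least $1-\frac12n^{-10}$,
\[
\frac{\|Z\|}n\le C\sqrt{\frac{\mu d(d+1)}{np}}+C\frac{\mu d\sqrt{\log n}}{np}\le\frac\theta{d_1}.
\]
Consequently, for vectors $A_i,B_j$ in any Euclidean space,
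\begin{equation}\label{eq:E2}
\big|(\EO-\E)\ip{A_i}{B_j}\big|\le\frac\theta{d_1}\Big(\E\frac{|A|^2}m\Big)^{1/2}\Big(\E\frac{|B|^2}m\Big)^{1/2}.
\end{equation}

The rest is deterministic. By scaling, assume $N=N'=1$. The product $\phi\phi'$ has nine terms. Up to exchanging $i$ with $j$ or $\phi$ with $\phi'$, they are of four types. We bound $|(\EO-\E)(\cdot)|$ for each.

(i) Two terms have the form $\ip{\alpha_i}{\xi_j}\ip{\alpha'_i}{\xi_j}$. Each contributes at most $\theta$, by \eqref{eq:E1}.

(ii) Two terms have the form $\ip{\alpha_i\otimes\xi_i}{\xi_j\otimes\beta'_j}$. Each contributes at most $\theta$, by \eqref{eq:E2}.

(iii) One term is $\ip{u_i\otimes u_i'}{v_j\otimes v_j'}$. It contributes at most $\theta$, by \eqref{eq:E2} and Cauchy--Schwarz.

(iv) Four terms have the form $\ip{\alpha_i}{\xi_j}\ip{u_i}{v_j}$, where we omit primes. By Cauchy--Schwarz, $\E|v|^2\le d_1$. Call node $i$ light if $|u_i|^2\le d_1m_i/\theta$, and heavy otherwise. For light $i$, apply \eqref{eq:E2} with $A_i=\alpha_i\otimes u_i$ and $B_j=\xi_j\otimes v_j$. These nodes contribute at most $\frac\theta{d_1}\sqrt{d_1/\theta}\sqrt{d_1}=\sqrt\theta$.

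For heavy nodes, $\E\,1_{\rm heavy}|u|^2\le\frac\theta{d_1}\E\frac{|u|^4}m\le\frac\theta{d_1}$. So the kernel $1_{\rm heavy}(i)|u_i|^2|v_j|^2$ has $\E$-average at most $\theta$. By \eqref{eq:E2}, its $\EO$-average is at most $2\theta$. By Cauchy--Schwarz and \eqref{eq:E1}, the heavy nodes contribute at most $\sqrt{2\theta(1+\theta)}+\sqrt\theta\le3\sqrt\theta$.

The total is at most $5\theta+16\sqrt\theta\le\tau$. \qed

\section{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}
Constants in this appendix may depend on $d,\gamma,\nu$ and $z$. We use Lemma \ref{lem:transfer} with a small constant $\tau$, which determines $C_0$. Let
\[
\mathcal{L}=\{\Delta:\ \one^T\Delta=0,\ X^T\Delta\text{ symmetric}\}.
\]
If $\Delta\in\mathcal{L}$ and $\|\Delta\|<\sqrt n$, then $X^T(X+\Delta)$ is positive definite. So the optimal rotation equals $I$ and is continuous nearby. Every configuration close to $X+\Delta$ is then a rigid motion of $X+\Delta'$ with $\Delta'\in\mathcal{L}$ close to $\Delta$. It therefore suffices to find a local minimizer within $\mathcal{L}$.

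For a fixed $h$ parallel to $\e_d$, the matrix $\Delta_h=J\e_1h^T$ lies in $\mathcal{L}$ and has $\|\Delta_h\|_F\le|h|$. Its first row is $(1-\frac1n)h$ and its other rows are $-h/n$. At $\Delta_h$ the quantities $S$, $H$, $\E q$ and $\E g$ are all $\mathcal{O}(1/n)$.

(1) Since $\nu>\nu^\star(\gamma)$, there is $t\in(2,\min\{\gamma,3\})$ as in \eqref{eq:flip}. Then $h^\circ=-\frac t{t-1}x_1$ is a nondegenerate local minimizer of $\varphi_{x_1}$, with value $\varphi^\circ>0$ and $|h^\circ|<2\sqrt\nu$. For the other nodes, $\varphi_{x_i}(h)\ge4|h|^2$. Hence there are $c_0>0$ and $0<r<2\sqrt\nu-|h^\circ|$ such that
\[
nN^2=\sum_i\varphi_{x_i}(h_i)\ge\varphi^\circ+c_0\|\Delta-\e_1h^{\circ T}\|_F^2
\]
on the compact set $\mathcal{N}=\{\Delta\in\mathcal{L}:\|\Delta-\e_1h^{\circ T}\|_F\le r\}$. For large $n$, $\mathcal{N}$ contains $\Delta_{h^\circ}$. By \eqref{eq:ww} and Lemma \ref{lem:transfer},
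\begin{align*}
n\EO\omega^2&\ge(2-4\tau)\big(\varphi^\circ+c_0\|\Delta-\e_1h^{\circ T}\|_F^2\big)-\mathcal{O}(1/n)&&\text{on }\mathcal{N},\\
n\EO\omega^2&\le(2+4\tau)\varphi^\circ+\mathcal{O}(1/n)&&\text{at }\Delta_{h^\circ}.
\end{align*}
For small $\tau$ and large $n$, the minimum of $f$ over $\mathcal{N}$ is thus positive and is attained at distance less than $r$ from $\e_1h^{\circ T}$. This is the required local minimizer.

(2) Take $\lambda=0$ and $\Delta=\Delta_h$ with $h=-z\e_d$. Up to $\mathcal{O}(1/n)$, node $1$ has $a=-3z$ and $b=s=z^2$. So \eqref{eq:wchi} gives
\[
n\E\omega\chi=2z^2(z-4)(z-5)+\mathcal{O}(1/n).
\]
Both $\omega$ and $\chi$ have size $\mathcal{O}(n^{-1/2})$, so replacing $\E$ by $\EO$ changes this by $\mathcal{O}(\tau)$. The result is negative for small $\tau$ and large $n$. \qed

\section{Proof of Theorem \ref{thm:gd}}\label{app:gd}
The proof has three parts: a contraction property of the gradient step, the analysis of the initial point, and an induction along the trajectory.

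Put $R=\sqrt\rho\ge1$. Then $\|X\|_{2,\infty}\le R$, $\|\Sigma\|\le R^2$ and $d\le R^2$. The hypothesis becomes
\begin{equation}\label{eq:np}
np\ge C_\star(R^6\log n+R^{14}),
\end{equation}
where the constant $C_\star$ is chosen last. Write $\G=\nabla f/(4np)$. The iteration is $Y\mapsto Y-\bar\eta\G(Y)$ with $\bar\eta=4c/R^2$.

\subsection{Contraction of the Gradient Step}
\begin{lemma}\label{lem:contr}
There are absolute constants $\tau,c_1,c,C_1>0$ such that the following holds on the event of Lemma \ref{lem:transfer}. Let $Y,Y'$ be centered and within $c_1/R$ of $X$ in $\|\cdot\|_{2,\infty}$, with $Y^TY'$ symmetric. Put $W=Y-Y'$ and $W^+=W-\bar\eta(\G(Y)-\G(Y'))$. Then
\[
\|W^+\|_F^2\le(1-\bar\eta)\|W\|_F^2,\qquad\|W^+-W\|_F\le C_1R\big(\|W\|_F-\|W^+\|_F\big).
\]
\end{lemma}
\begin{proof}
Let $\bar y=(y+y')/2$, $\bar\omega=(\omega+\omega')/2$ and $\phi_{ij}=\ip{\bar y_{ij}}{w_{ij}}$. Then $|\bar\omega_{ij}|\le12c_1$, $\EO|w_{ij}|^2\le8\E|w|^2$, and
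\begin{equation}\label{eq:diff}
\omega_{ij}y_{ij}-\omega'_{ij}y'_{ij}=2\phi_{ij}\bar y_{ij}+\bar\omega_{ij}w_{ij}.
\end{equation}
The matrix $\E\bar yw^T$ is symmetric, because $Y^TY'$ is. So \eqref{eq:anova} gives
\[
\E\phi^2\ge2\E\ip{\bar y_i}{w_i}^2+2\E\ip{\bar y_i}{w_j}^2\ge2(1-c_1)^2\E|w|^2 .
\]
The kernel $\phi^0_{ij}=\ip{x_{ij}}{w_{ij}}$ has size $N_0$, where
\[
N_0^2=\E\ip{x_i}{w_i}^2+\E\ip{x_i}{w_j}^2\le\E\phi^2+4c_1^2\E|w|^2\le2\E\phi^2 .
\]
Moreover $|\phi_{ij}-\phi_{ij}^0|\le2c_1|w_{ij}|$. Apply Lemma \ref{lem:transfer} to $\phi^0$, and the triangle inequality under both averages. For small $c_1$ and $\tau$ this gives
\[
\EO\phi^2\ge(1-Cc_1-C\tau)\E\phi^2\ge\tfrac32\E|w|^2 .
\]
Let $V=\G(Y)-\G(Y')$. By \eqref{eq:diff}, symmetrization and Cauchy--Schwarz,
\begin{align*}
\ip VW&=n\EO\big(\phi^2+\tfrac12\bar\omega|w_{ij}|^2\big)\ge\tfrac23n\EO\phi^2\ge\|W\|_F^2,\\
\|V\|_F^2&\le2n\EO|2\phi_{ij}\bar y_{ij}+\bar\omega_{ij}w_{ij}|^2\le CR^2\ip VW .
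\end{align*}
For small $c$ it follows that $\|W\|_F^2-\|W^+\|_F^2\ge\bar\eta\ip VW$, which proves the first claim. The two displayed bounds also give $\ip VW\ge\|V\|_F\|W\|_F/(CR)$. Dividing by $\|W\|_F+\|W^+\|_F\le2\|W\|_F$ proves the second.
\end{proof}

\subsection{The Initial Point}\label{app:init}
For $1\le l\le n$, let $\delta^{(l)}$ be $\delta$ with every entry of row and column $l$ replaced by $p$. Put $\delta^{(0)}=\delta$. Let $\hat G^{(l)}$, $\G^{(l)}$ and $Y_k^{(l)}$ be the objects computed from $\delta^{(l)}$. The iteration commutes with rotations, so we may rotate each $Y_0^{(l)}$ to be optimally aligned with $X$. For $l\ge1$, the sequence $(Y_k^{(l)})_k$ is independent of $(\delta_{lj})_j$.

Set $r=c_2/R$, where $c_2\le c_1/5$ is a small absolute constant. We show that, for all $l\ge1$, row $l$ of $Y_0^{(l)}$ is within $r$ of $x_l$, and that $\dist(Y_0^{(0)},Y_0^{(l)})\le r$.

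\emph{Frobenius error.} Let $\Xi^{(l)}=p^{-1}\delta^{(l)}\odot D^\star-D^\star$, so that $\hat G^{(l)}=XX^T-\frac12J\Xi^{(l)}J$. The matrix $\Xi^{(l)}$ is $\Xi^{(0)}$ with row and column $l$ set to zero. Since $D^\star_{ij}\le4R^2$ and $np\ge\log n$, Lemma \ref{lem:bvh} gives, with probability at least $1-n^{-10}$,
\[
\|\Xi^{(l)}\|\le\|\Xi^{(0)}\|\le\varsigma n,\qquad\varsigma=CR^2/\sqrt{np}.
\]
We have $\varsigma\le\frac12$. By Weyl's inequality, the top $d$ eigenvalues of $\hat G^{(l)}$ are at least $n/2$, and
\[
\hat G^{(l)}=Y_0^{(l)}Y_0^{(l)T}+E^{(l)},\qquad E^{(l)}Y_0^{(l)}=0,\qquad\|E^{(l)}\|\le\varsigma n/2 .
\]
So $Y_0^{(l)}Y_0^{(l)T}-XX^T$ has rank at most $2d$ and norm at most $\varsigma n$. Lemma \ref{lem:proc} gives
\begin{equation}\label{eq:init}
\|Y_0^{(l)}-X\|_F\le\zeta_0\sqrt n,\qquad\zeta_0=2\sqrt d\,\varsigma=C\rho\sqrt{d/(np)} .
\end{equation}
Since $D^\star$ has rank at most $d+2$, the truncation in SVD-MDS at most doubles the spectral error. So \eqref{eq:init} also holds for SVD-MDS, with $C$ doubled. Up to here we have used only $np\ge C(\log n+\rho^2)$, as needed for Corollary \ref{cor}.

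Put $\zeta=(1+C_1R)\zeta_0$. By \eqref{eq:np},
\begin{equation}\label{eq:zeta}
R^2\zeta\le CR^6/\sqrt{np}\le c_3r,
\end{equation}
where $c_3$ can be made as small as we wish by increasing $C_\star$.

\emph{The left-out row.} Fix $l\ge1$ and write $Y'=Y_0^{(l)}$, with pseudoinverse $Y'^\dagger$. Then $y'_l=Y'^\dagger\hat G^{(l)}\e_l$. Since $\Xi^{(l)}\e_l=0$, we have $\hat G^{(l)}\e_l=Xx_l+\frac1{2n}J\Xi^{(l)}\one$. As $\|Y'^\dagger\|\le\sqrt{2/n}$,
\begin{equation}\label{eq:row0}
|y_l'-x_l|=\Big|Y'^\dagger\Big((X-Y')x_l+\tfrac1{2n}J\Xi^{(l)}\one\Big)\Big|\le\sqrt2\,(R\zeta_0+\varsigma)\le r .
\end{equation}

\emph{Distance between the initial points.} Write $Y=Y_0^{(0)}$ and $t_l=\dist(Y,Y')\le2\zeta_0\sqrt n$. Let $U$ hold the top $d$ eigenvectors of $\hat G^{(l)}$, and put $P=I-UU^T$, $B=\hat G^{(0)}-\hat G^{(l)}$ and $T=YY^T-Y'Y'^T$. Then $TU=BU-E^{(0)}U$. From $E^{(0)}Y=0$ we get $\|E^{(0)}U\|_F\le\frac{\varsigma n}2\sqrt{2/n}\,t_l$. Also $\|PTP\|_F\le\|PY\|_F^2\le t_l^2$. By Lemma \ref{lem:proc},
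\[
0.6\sqrt n\,t_l\le\|T\|_F\le\sqrt2\|TU\|_F+\|PTP\|_F\le\sqrt2\|BU\|_F+(\varsigma+2\zeta_0)\sqrt n\,t_l .
\]
Since $\varsigma+2\zeta_0\le0.1$ and $JU=U$, this yields
\[
t_l\le3\|BU\|_F/\sqrt n\le\tfrac32\|(\Xi^{(0)}-\Xi^{(l)})U\|_F/\sqrt n .
\]
The rows of $(\Xi^{(0)}-\Xi^{(l)})U$ other than row $l$ have total norm at most $\varsigma n\|U\|_{2,\infty}$. Row $l$ equals $\sum_j\Xi^{(0)}_{lj}U^T\e_j$, and $U$ is independent of these coefficients. Apply the scalar Bernstein inequality over a $\frac12$-net of the unit sphere of $\R^d$, with at most $5^d$ points. With $\ell=d+\log n$ and probability at least $1-n^{-11}$, row $l$ has norm at most $CR^2(\sqrt{\ell/p}+\|U\|_{2,\infty}\ell/p)$.

Let $t_*=\max_lt_l$. By \eqref{eq:row0}, $\|Y\|_{2,\infty}\le2R+t_*$. Hence $\sqrt n\|U\|_{2,\infty}\le\sqrt2\|Y'\|_{2,\infty}\le2\sqrt2(R+t_*)$. After a union bound over $l$,
\[
t_*\le CR^2\sqrt{\frac\ell{np}}+C\Big(\frac{R^2\ell}{np}+\varsigma\Big)(R+t_*).
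\]
By \eqref{eq:np}, $\ell/(np)\le1/(C_\star R^6)$ and $\varsigma\le C/(\sqrt{C_\star}R^5)$. So $t_*\le r$ for large $C_\star$.

\subsection{The Leave-One-Out Induction}
Each $\delta^{(l)}$ is again an array of independent weights in $[0,1]$ with mean $p$. So Lemma \ref{lem:contr} holds for all $\G^{(l)}$, $0\le l\le n$, with probability at least $1-(n+1)n^{-10}$.

Let $k_0=\lceil\bar\eta^{-1}\log n\rceil$. By \eqref{eq:np} and $p\le1$, we have $k_0\le n$. For $l\ge1$,
\[
(\G-\G^{(l)})(Y_k^{(l)})=\frac1{np}\sum_j(\delta_{lj}-p)(\e_l-\e_j)v_j^T,
\]
where $v_j=\omega_{lj}y_{lj}$ is evaluated at $Y_k^{(l)}$. Condition on $\delta^{(l)}$ and apply Lemma \ref{lem:bern} to the vectorized summands. With probability at least $1-n^{-10}$,
\begin{equation}\label{eq:force}
\|(\G-\G^{(l)})(Y_k^{(l)})\|_F\le C\sqrt{\frac{\log n}{np}}\,\max_j|v_j|\qquad\text{for all }l\ge1,\ k\le k_0 .
\end{equation}
All the events above hold together with probability at least $1-n^{-8}$. On their intersection we prove, by induction on $k\le k_0$, that
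\begin{itemize}
\item[(a)] $\dist(Y_k^{(l)},X)^2\le(1-\bar\eta)^k\zeta_0^2n$ for all $l\ge0$;
\item[(b)] $\|Y_k^{(l)}-X\|_F+C_1R\dist(Y_k^{(l)},X)\le\zeta\sqrt n$ for all $l\ge0$;
\item[(c)] $\dist(Y_k^{(0)},Y_k^{(l)})\le r$ for all $l\ge1$;
\item[(d)] row $l$ of $Y_k^{(l)}$ is within $r$ of $x_l$ for all $l\ge1$.
\end{itemize}
The case $k=0$ was proved in Appendix \ref{app:init}. Assume the claims at step $k<k_0$.

\emph{All rows are accurate.} Suppose $A$ and $A'$ are within $\zeta\sqrt n$ of $X$ in Frobenius norm, and $\psi$ attains $\dist(A,A')$. Then $\|A'(\psi-I)\|_F\le2\|A-A'\|_F\le4\zeta\sqrt n$. The smallest singular value of $A'$ is at least $\sqrt n/2$, so $\|\psi-I\|\le8\zeta$. By \eqref{eq:zeta},
\begin{equation}\label{eq:rot}
\|X\psi-X\|_{2,\infty}\le8R\zeta\le r .
\end{equation}
By (b), this applies to the rotation $\psi_l$ attaining $\dist(Y_k^{(0)},Y_k^{(l)})$. Using (c), (d) and \eqref{eq:rot} on row $l$, for each $l$, gives the first bound below. The other two follow from (c) and \eqref{eq:rot}:
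\begin{equation}\label{eq:rows}
\|Y_k^{(0)}-X\|_{2,\infty}\le3r,\qquad\|Y_k^{(l)}\psi_l-X\|_{2,\infty}\le4r,\qquad\|Y_k^{(l)}-X\|_{2,\infty}\le5r .
\end{equation}

\emph{Claims (a) and (b).} Let $\psi$ attain $\dist(Y_k^{(l)},X)$. By \eqref{eq:rot}, \eqref{eq:rows} and Lemma \ref{lem:proc}, we may apply Lemma \ref{lem:contr} for $\G^{(l)}$ to the pair $(Y_k^{(l)},X\psi)$. Since $\G^{(l)}(X\psi)=0$, its first inequality gives (a) at step $k+1$. Its second inequality shows that the left side of (b) does not increase.

\emph{Claim (c).} Apply Lemma \ref{lem:contr} for $\G$ to the pair $(Y_k^{(0)},Y_k^{(l)}\psi_l)$. By \eqref{eq:rows}, $|v_j|\le CR^2r$ in \eqref{eq:force}. Hence, using \eqref{eq:np},
\[
\|Y_{k+1}^{(0)}-Y_{k+1}^{(l)}\psi_l\|_F\le\Big(1-\frac{\bar\eta}2\Big)r+C\bar\eta R^2r\sqrt{\frac{\log n}{np}}\le r .
\]

\emph{Claim (d).} Let $y_j=x_j+h_j$ be the rows of $Y_k^{(l)}$. Row $l$ of $\G^{(l)}(Y_k^{(l)})$ is the full average
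\[
\frac1n\sum_j\big(|y_l-y_j|^2-D^\star_{lj}\big)(y_l-y_j).
\]
Keep $y_l$ fixed and replace each $y_j$ by $x_j$. By \eqref{eq:rows} and (b), this changes the average by at most $CR^2\E|h|\le CR^2\zeta$. The new average is
\[
(|y_l|^2-|x_l|^2)y_l+2\Sigma h_l=2(\Sigma+x_lx_l^T)h_l+\mathcal{O}(Rr^2).
\]
The eigenvalues of $2(\Sigma+x_lx_l^T)$ lie in $[2,4R^2]$, and we may assume $\bar\eta\le1/(4R^2)$. So after the step, row $l$ has error at most
\[
(1-2\bar\eta)r+C\bar\eta(Rr^2+R^2\zeta)\le(1-2\bar\eta)r+C(c_2+c_3)\bar\eta r\le r,
\]
provided $c_2$ and $c_3$ are small. This closes the induction.

At step $k_0$, (a) gives $\dist(Y_{k_0},X)\le\zeta_0\le r$. From then on, the optimally rotated iterate is within $r$ of $X$ in Frobenius norm, hence in every row. Lemma \ref{lem:contr} with $Y'=X$ therefore extends (a), for $l=0$, to all $k$. Since $\zeta_0\le1$ and $\bar\eta=4c/\rho$, the theorem follows. \qed

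\section{Auxiliary Lemmas}
\begin{lemma}[Procrustes alignment; \cite{Tu}, Lemma 5.4]\label{lem:proc}
Let $A,B\in\R^{n\times d}$, and let $\psi$ attain $\dist(A,B)$. Then $A^TB\psi$ is symmetric positive semidefinite. If $\sigma_{\min}(B)$ is the $d$-th singular value of $B$, then
\[
\|AA^T-BB^T\|_F^2\ge2(\sqrt2-1)\,\sigma_{\min}(B)^2\dist(A,B)^2 .
\]
\end{lemma}

\begin{lemma}[\cite{Tropp}, Theorem 1.6]\label{lem:bern}
Let $S_k$ be independent centered $n_1\times n_2$ random matrices with $\|S_k\|\le B$. Put $v=\max\{\|\sum_k\mathbb{E}S_kS_k^T\|,\|\sum_k\mathbb{E}S_k^TS_k\|\}$. For $t\ge0$,
\[
\mathbb{P}\Big\{\Big\|\sum_kS_k\Big\|\ge t\Big\}\le(n_1+n_2)\exp\Big(\frac{-t^2}{2v+2Bt/3}\Big).
\]
\end{lemma}

\begin{lemma}[\cite{BvH}, Corollary 3.12 and Remark 3.13]\label{lem:bvh}
Let $Z$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent and centered. Suppose $|Z_{ij}|\le B$ and $\max_i\sum_j\mathbb{E}Z_{ij}^2\le v$. For $t\ge0$,
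\[
\mathbb{P}\{\|Z\|\ge C\sqrt v+t\}\le n\exp\big(-t^2/(CB^2)\big).
\]
\end{lemma}

\begin{thebibliography}{99}
\bibitem{Takane} Y. Takane, F. W. Young, and J. de Leeuw, ``Nonmetric individual differences multidimensional scaling: An alternating least squares method with optimal scaling features,'' \emph{Psychometrika}, vol. 42, 1977.
\bibitem{LiSun} Y. Li and X. Sun, ``Sensor network localization via Riemannian conjugate gradient and rank reduction: An extended version,'' arXiv:2403.08442, 2024.
\bibitem{TL} A. Tasissa and R. Lai, ``Exact reconstruction of Euclidean distance geometry problem using low-rank matrix completion,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, 2019.
\bibitem{GTK} I. Ghosh, A. Tasissa, and C. K\"ummerle, ``Sample-efficient geometry reconstruction from Euclidean distances using non-convex optimization,'' arXiv:2410.16982, 2024.
\bibitem{SCT1} C. Smith, H. Cai, and A. Tasissa, ``Riemannian optimization for non-convex Euclidean distance geometry with global recovery guarantees,'' arXiv:2410.06376, 2024.
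\bibitem{SCT2} C. Smith, H. Cai, and A. Tasissa, ``Provable non-convex Euclidean distance matrix completion: Geometry, reconstruction, and robustness,'' arXiv:2508.00091, 2025.
\bibitem{APGD} Y. Li and X. Sun, ``Euclidean distance matrix completion via asymmetric projected gradient descent,'' arXiv:2504.19530, 2025.
\bibitem{Song} M. Song, D. S. Gon\c{c}alves, W. L. Jung, C. Lavor, A. Mucherino, and H. Wolkowicz, ``On the local and global minimizers of the smooth stress function in Euclidean distance matrix problems,'' \emph{Linear Algebra Appl.}, vol. 727, 2025.
\bibitem{CMRB} C. Criscitiello, A. D. McRae, Q. Rebjock, and N. Boumal, ``Sensor network localization has a benign landscape after low-dimensional relaxation,'' \emph{Math. Program.}, 2026, arXiv:2507.15662.
\bibitem{Cri} C. Criscitiello, ``Doubling the dimension yields a benign landscape for the squared-stress,'' arXiv:2608.16799, 2026.
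\bibitem{YZ} L. Yan and H. Zhao, ``One extra dimension suffices for the complete-graph squared-stress,'' arXiv:2610.06531, 2026.
\bibitem{SunLuo} R. Sun and Z.-Q. Luo, ``Guaranteed matrix completion via non-convex factorization,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
\bibitem{ZL} Q. Zheng and J. Lafferty, ``Convergence analysis for rectangular matrix completion using Burer-Monteiro factorization and gradient descent,'' arXiv:1605.07051, 2016.
\bibitem{KMO} R. H. Keshavan, A. Montanari, and S. Oh, ``Matrix completion from a few entries,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
\bibitem{BJ} S. Bhojanapalli and P. Jain, ``Universal matrix completion,'' in \emph{Proc. ICML}, 2014.
\bibitem{FO} U. Feige and E. Ofek, ``Spectral techniques applied to sparse random graphs,'' \emph{Random Struct. Algorithms}, vol. 27, 2005.
\bibitem{MWCC} C. Ma, K. Wang, Y. Chi, and Y. Chen, ``Implicit regularization in nonconvex statistical estimation: Gradient descent converges linearly for phase retrieval, matrix completion, and blind deconvolution,'' \emph{Found. Comput. Math.}, vol. 20, 2020.
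\bibitem{AFWZ} E. Abbe, J. Fan, K. Wang, and Y. Zhong, ``Entrywise eigenvector analysis of random matrices with low expected rank,'' \emph{Ann. Statist.}, vol. 48, 2020.
\bibitem{Drineas} P. Drineas, A. Javed, M. Magdon-Ismail, G. Pandurangan, R. Virrankoski, and A. Savvides, ``Distance matrix reconstruction from incomplete distance information for sensor network localization,'' in \emph{Proc. IEEE SECON}, 2006.
\bibitem{ZLL} H. Zhang, Y. Liu, and H. Lei, ``Localization from incomplete Euclidean distance matrix: Performance analysis for the SVD-MDS approach,'' \emph{IEEE Trans. Signal Process.}, vol. 67, 2019.
\bibitem{BSL} A. Beck, P. Stoica, and J. Li, ``Exact and approximate solutions of source localization problems,'' \emph{IEEE Trans. Signal Process.}, vol. 56, 2008.
\bibitem{Martinez} J. M. Mart\'inez, ``Local minimizers of quadratic functions on Euclidean balls and spheres,'' \emph{SIAM J. Optim.}, vol. 4, 1994.
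\bibitem{KLS} R. Kannan, L. Lov\'asz, and M. Simonovits, ``Isoperimetric problems for convex bodies and a localization lemma,'' \emph{Discrete Comput. Geom.}, vol. 13, 1995.
\bibitem{CT} E. J. Cand\`es and T. Tao, ``The power of convex relaxation: Near-optimal matrix completion,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
\bibitem{Tu} S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi, and B. Recht, ``Low-rank solutions of linear matrix equations via Procrustes flow,'' in \emph{Proc. ICML}, 2016.
\bibitem{Tropp} J. A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol. 12, 2012.
\bibitem{BvH} A. S. Bandeira and R. van Handel, ``Sharp nonasymptotic bounds on the norm of random matrices with independent entries,'' \emph{Ann. Probab.}, vol. 44, 2016.
\end{thebibliography}
\end{document}
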